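# INFERENCE OF GENERATORS FOR MARKOV JUMP PROCESSES WITH UNRESOLVED FAST MODES: CONVEX ALGORITHMS AND HARDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of finding a generator that reproduces the dynamics of a finite, irreducible Markov jump process is studied when the sampling interval is too long to resolve the fast modes. No bound on the jump rates is assumed. For reversible processes observed $N$ times at a constant interval, we show that semidefinite programming yields, in polynomial time, a generator whose transition matrix has error $O(N^{-1/2}\log^3N)$. For general processes observed at random intervals with a density bounded below on $[1,2]$, a linear program and a damping term give error $O(T^{-1}\log T)$ at time $T$. In both results, the required sample size depends polynomially on the mixing time and on the inverse of the smallest stationary probability. Finally, we prove that unless NP = RP, no polynomial-time estimator reduces the second error to $T^{-130}$, although polynomially many observations contain enough information to do so.

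**Key words.** Markov jump process, generator, estimation, embedding problem, semidefinite program, computational complexity

**AMS subject classifications.** 60J27, 62M05, 65C40, 90C22, 68Q17

## 1. Introduction.

Markov jump processes in chemistry, biology and other fields often have rates that span many orders of magnitude, and they are usually observed at intervals much longer than their shortest time scale. The generator $Q$ cannot then be recovered entry by entry from a time series of reasonable length. One can still ask for a valid generator $\hat Q$ that behaves like $Q$ on the observed time scales. This paper is about when such a generator can be computed efficiently.

The likelihood of discretely sampled data is not concave, and it may have no maximizer [2]. The usual algorithms [2, 18, 19] search locally. Another common method is to repair the negative off-diagonal entries of the logarithm of the empirical transition matrix [7, 13], but sampling error gives no control of that logarithm when some modes are unresolved.

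Crommelin and Vanden-Eijnden [4, 5] proposed a convex alternative. Their aim was a generator that matches the reliable part of the observed spectrum and whose other modes are fast. They also showed how to estimate the spectrum from random sampling intervals. Their error analysis concerns a fixed $Q$ as $N\to\infty$, a limit in which every mode eventually becomes reliable. The regime that motivated the method, in which some modes stay unresolved, was supported by heuristic arguments and examples.

To our knowledge, later work has left this regime open. The reversible embedding problem has been solved for exactly known matrices [1, 15]. Finite-sample bounds are available when the interval is short compared with all holding times [20], for spectral decompositions that need not come from a rate matrix [17], and for unitary evolutions [11]. Graph Laplacians can be recovered from their inverses [14], but the inverse retains the fast modes that the exponential suppresses. On the negative side, Cubitt, Eisert and Wolf [6] proved that the embedding problem is NP-hard. Their reduction uses the choice of branch of the logarithm, which is the ambiguity that random sampling is meant to remove.

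Our main objective is to determine what can be done in polynomial time without a bound on the rates. There are three findings. First, for reversible processes the aim of [5] can be met at the parametric rate, up to logarithms, however fast the unresolved modes are. Second, for general processes sampled at suitable random intervals, the dynamics from time $T$ onward can be reproduced with a bias of at most $21\log T/T$, whatever the number of states. Third, unless NP = RP, a bias that is an inverse power of $T$ cannot be avoided in polynomial time. This holds even when the slow spectrum is real and the transition matrices are given at all times $t\ge1$ with exponential accuracy. Thus, without detailed balance, filling in the unresolved modes is a source of hardness separate from the choice of logarithm.

The paper is organized as follows. Section 2 fixes notation and describes the difficulty. Reversible processes are treated in section 3, and general processes with random sampling intervals in section 4. Section 5 contains the hardness result, and section 6 concludes. The longer proofs are in the appendices.

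## 2. Generator inference with unresolved modes.

**2.1. Basic properties of generators.** A generator on $S=\{1,\dots,d\}$, $d\ge2$, is a matrix $Q$ with nonnegative off-diagonal entries and $Q\mathbf 1=0$. We write $P(t)=e^{tQ}=(p_{ij}(t))$ and $P=P(1)$. The unit of time is the shortest sampling interval.

Let $\mu$ be a stationary distribution with positive entries, and put
$$\kappa=1/\min_i\mu_i\ \ge d,\qquad \langle f,g\rangle=\sum_i\mu_if_ig_i .$$
The norm $\|\cdot\|$ of vectors and matrices, the adjoint $A^*$ and the semidefinite order $\preceq$ all refer to this inner product. We write $\|A\|_\infty$ for the largest absolute row sum. The two matrix norms differ by a factor of at most $\sqrt\kappa$. A stochastic matrix is a contraction in $\|\cdot\|_\infty$, and also in $\|\cdot\|$ if it preserves $\mu$.

The generator is reversible if $Q=Q^*$. We denote by $t_{\rm mix}$ the first positive integer time at which every row of $P(t)$ is within total variation distance $1/4$ of $\mu$. The letters $C,c$ denote positive absolute constants, and constants implied by $O(\cdot)$ in the proofs are absolute.

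Transition matrices are smooth in time, uniformly in the rates.

**Lemma 1.** *For every generator on $d$ states, every $t>0$ and every integer $r\ge1$,*
$$\|Q^re^{tQ}\|_\infty\le(2dr/t)^r. \tag{2.1}$$

*Proof.* Yao [21] proved that if $f$ is the density of the absorption time of a jump process with $d$ transient states, then $f(t)/t^{d-1}$ is nonincreasing. For irreducible $Q$, apply this to the process started at $i$ and killed at rate $\eta$ in state $j$. Divide by $\eta$ and let $\eta\to0$. This gives $tp_{ij}'(t)\le(d-1)p_{ij}(t)$, which extends to all $Q$ by continuity. The rows of $P'(t)$ sum to zero, so (2.1) holds for $r=1$. Finally, $Q^re^{tQ}=(Qe^{tQ/r})^r$. □

**2.2. Completing the spectrum and its difficulties.** If $P$ is known to accuracy $\varepsilon$, modes that decay at rates well above $\log(1/\varepsilon)$ are invisible. Their eigenvalues nevertheless cannot be assigned freely.

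**Example 1.** Take $d=4$, with $q_{12}=q_{21}=q_{34}=q_{43}=1$, $q_{23}=q_{32}=K$, and no other jumps. The fastest eigenvalue is $-1-K-\sqrt{K^2+1}$. Its eigenvector has the form $v=(-a,b,-b,a)^T$ with $a,b>0$. Changing this eigenvalue alone gives a matrix $Q-xvv^T$, whose $(1,4)$ and $(1,3)$ entries are $xa^2$ and $-xab$. This matrix is a generator only if $x=0$, although for large $K$ the change is invisible in $P$.

A valid generator may therefore need large rates. But large rates amplify noise: if $\hat\phi$ estimates a slow eigenvector with error $\varepsilon$, the residual $Q\hat\phi-\hat\lambda\hat\phi$ of the true generator can be of order $\varepsilon\|Q\|$. The residual should be given less weight in the directions where $Q$ is fast, and those directions are not known in advance.

## 3. Inference for reversible processes.

We begin with a deterministic statement. It does not depend on how the matrix $M$ was obtained, so it also applies to data that are only approximately Markov.

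**Theorem 1.** *Let $0<\varepsilon\le1/100$ and $\ell=\log(1/\varepsilon)$. Suppose that $\mu$ and a self-adjoint matrix $M$ are given, and that $\|M-e^Q\|\le\varepsilon$ for some unknown generator $Q$ reversible with respect to $\mu$. In time polynomial in $\ell$ and the input length, one can compute a generator $\hat Q$, reversible with respect to $\mu$, such that*
$$\|e^{t\hat Q}-e^{tQ}\|\le C\,t\,\ell^3\min\{\kappa^4\varepsilon,\ \varepsilon^{2/3}\}\qquad\text{for all }t\ge1. \tag{3.1}$$

The first bound is linear in the noise, up to logarithms. The second is independent of $d$ and $\mu$. Neither involves $\|Q\|$ or the separation of eigenvalues. The next two subsections prove the theorem for $t=1$ from three lemmas. The lemmas, the extension to $t>1$ and the treatment of finite precision are in Appendix A.

**3.1. A residual criterion.** The reversible generators are the matrices $-L(w)$, where $w=(w_{ij})_{i\ne j}$ is a symmetric array of nonnegative conductances and
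$$(L(w)f)_i=\frac1{\mu_i}\sum_jw_{ij}(f_i-f_j).$$
For a parameter $h\in[\varepsilon,\varepsilon^{2/3}]$, define
$$H=-\log(M+2hI),\qquad L^\circ=\frac{I-e^{hQ}}h. \tag{3.2}$$
The matrix $H$ is computed from the data and satisfies $-\frac12I\preceq H\preceq\ell I$. The matrix $L^\circ$ is unknown. It equals $L(w^\circ)$ with $w^\circ_{ij}=\mu_ip_{ij}(h)/h\le1/h$.

**Lemma 2.** *We have $L^\circ\succeq H$, and for an absolute constant $C_0\ge1$,*
$$\|(L^\circ-H)M-L^\circ(M-P)\|\le C_0h\ell .$$

**Lemma 3.** *Let $L$ be self-adjoint, with $L\succeq0$, $L\succeq H$ and*
$$\|(I+L)^{-1}(L-H)M\|\le\delta. \tag{3.3}$$
*Then $\|e^{-L}-P\|\le C\ell^2(\delta+h\ell)$.*

Condition (3.3) makes $L$ match the resolved modes, and $L\succeq H$ keeps the others fast. The remaining obstacle is that the weight $(I+L)^{-1}$ depends on the unknown.

**3.2. Inference as a sequence of convex problems.** Using only the square root of the weight gives a convex problem. Take $h=\varepsilon^{2/3}$ and look for $0\le w\le1/h$ such that $L=L(w)$ satisfies
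$$L\succeq H,\qquad\|(I+L)^{-1/2}(L-H)M\|\le2C_0h\ell. \tag{3.4}$$
With $X=(L-H)M$, the second condition is equivalent to
$$\begin{pmatrix}I+L&X\\X^*&(2C_0h\ell)^2I\end{pmatrix}\succeq0,$$
so (3.4) is a semidefinite program. By Lemma 2, $w^\circ$ is feasible, because $\|(I+L^\circ)^{-1/2}L^\circ\|\,\varepsilon\le h^{-1/2}\varepsilon=h$. By Lemma 3, every solution has error at most $C\ell^3\varepsilon^{2/3}$.

To obtain an error linear in $\varepsilon$, we build the full weight from upper bounds on the conductances. This is possible because of a property of electrical networks.

**Lemma 4.** *If $0\le w\le u$ entrywise, then $\|(I+L(u))^{-1}L(w)\|\le\kappa$.*

Now take $h=\varepsilon$. For an array $u$ of upper bounds, let $\mathcal K(u)$ be the convex set of all $w$ satisfying
$$0\le w\le u,\qquad L(w)\succeq H,\qquad\|(I+L(u))^{-1}(L(w)-H)M\|\le2C_0\kappa\varepsilon\ell. \tag{3.5}$$
Call a pair $e=\{i,j\}$ active if $u_e>\kappa^{-2}$. The procedure is a form of bound tightening, as used in global optimization.

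1. Start with $u_e=1/\varepsilon$ for all pairs.
2. For each active pair $e$, look for $w^{(e)}\in\mathcal K(u)$ with $w^{(e)}_e\ge u_e/2$. If there is none for some $e$, halve that $u_e$ and restart this step.
3. Let $\hat w$ be the average of the $w^{(e)}$, or any point of $\mathcal K(u)$ if no pair is active. Return $\hat Q=-L(\hat w)$.

By Lemmas 2 and 4, $w^\circ\le u$ implies $w^\circ\in\mathcal K(u)$. A bound $u_e$ is therefore halved only when $w^\circ_e<u_e/2$, so $w^\circ\le u$ holds throughout. There are at most $d^2\log_2(2\kappa^2/\varepsilon)$ halvings.

At termination, $\hat w\in\mathcal K(u)$ and $u_e\le d^2\hat w_e$ on all active pairs. The inactive pairs contribute to $L(u)$ a matrix of norm at most $2d\kappa\cdot\kappa^{-2}\le2$. Applying Lemma 4 again, now with $\hat w$ as the upper bound, gives
$$\|(I+L(\hat w))^{-1}(I+L(u))\|\le3+d^2\kappa .$$
Together with (3.5), this gives (3.3) for $L(\hat w)$ with $\delta=C\kappa^4\varepsilon\ell$. By Lemma 3, the error is at most $C\ell^3\kappa^4\varepsilon$.

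**3.3. Sampling error.** Given observations $X_0,X_1,\dots,X_N$, let $n_{ij}$ count the transitions from $i$ to $j$, and set
$$f_{ij}=\frac{n_{ij}+n_{ji}}{2N},\qquad\hat\mu_i=\sum_jf_{ij},\qquad M=(f_{ij}/\hat\mu_i). \tag{3.6}$$
Run both procedures with $\hat\mu$ in place of $\mu$, for every $\varepsilon=2^{-k}$ in $[1/N,1/100]$, discarding infeasible runs. Keep the output for which $e^{\hat Q}$ is closest to $M$ in the norm defined by $\hat\mu$. This estimator uses only the data.

**Theorem 2.** *Assume that the process is irreducible, reversible and stationary, and let $g$ be the spectral gap of $P$. Let $0<\beta<1$, and assume that $\varepsilon_N=\kappa/\sqrt{\beta gN}$ is below a sufficiently small absolute constant. With probability at least $1-\beta$,*
$$\|e^{t\hat Q}-e^{tQ}\|\le C\,t\,(\log N)^3\min\{\kappa^4\varepsilon_N,\ \varepsilon_N^{2/3}\}\qquad\text{for all }t\ge1 .$$

The proof is given in Appendix B. The order $N^{-1/2}$ cannot be improved even for two states. Since the bound is uniform in the jump rates, the rates may grow with $N$ in any way, and part of the spectrum may stay unresolved for every $N$.

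## 4. Inference for general processes with random sampling intervals.

We now drop reversibility and assume the following.

> The sampling intervals are recorded, i.i.d., independent of the process, and at least 1. Their law has a density of at least $c_0>0$ on $[1,2]$. (4.1)

**4.1. Damping the unresolved modes.** Without detailed balance, the constraint $L\succeq H$ is not available. We instead damp the unresolved modes explicitly, using the stochastic matrix
$$J=(PP^*)(P^*P). \tag{4.2}$$
Its two factors are the multiplicative reversiblizations of Fill [10]. Since $J$ begins and ends with $P$, it suppresses whatever the data do not resolve. Occasional applications of $J$ change the true dynamics very little, and their effect does not accumulate over time.

**Theorem 3.** *Let $Q$ be any generator with a positive stationary distribution $\mu$, and let $Q_\gamma=Q+\gamma(J-I)$ with $0\le\gamma\le1$. Then*
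$$\|e^{tQ_\gamma}-e^{tQ}\|\le18\gamma\qquad\text{for all }t\ge0 .$$

The proof, in Appendix C, is an energy estimate of the kind used in Kato's theory of smooth perturbations [16].

**4.2. Inference by a linear program.** Fix a small $\varepsilon$ and put $h=\sqrt\varepsilon$. By Lemma 1, we can estimate $P(t)$ on $[1,2]$ by pooling transitions whose intervals fall in the same short bin. This gives stochastic matrices $M,M'$ and a probability vector $\hat\mu$ with
$$\|M-P(1)\|_\infty\le\varepsilon,\qquad\|M'-P(1+h)\|_\infty\le\varepsilon,\qquad\sum_i|\hat\mu_i-\mu_i|\le\varepsilon. \tag{4.3}$$
By linear programming, find a stochastic matrix $V$ such that
$$\|VM-M'\|_\infty\le2\varepsilon,\qquad\|MV-M'\|_\infty\le2\varepsilon. \tag{4.4}$$
The program is feasible, since $V=P(h)$ is a solution. It matches right and left slow modes, as in [5], but requires no eigenvectors. Let $M^\dagger$ have entries $\hat\mu_jm_{ji}/\sum_k\hat\mu_km_{ki}$. The estimator is the generator
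$$\hat Q=\frac{V-I}h+\gamma\,(MM^\dagger M^\dagger M-I). \tag{4.5}$$

**Theorem 4.** *Assume (4.1), and let $Q$ be irreducible, $T\ge2$ and $0<\eta<1$. Take $\gamma=\log T/T$ and $\varepsilon=c\eta^2\kappa^{-6}$. There is a sample size polynomial in $\kappa$, $t_{\rm mix}$, $1/\eta$ and $1/c_0$ for which, with probability at least $0.99$,*
$$\|e^{t\hat Q}-e^{tQ}\|\le\frac{21\log T}T+\eta t\qquad\text{for all }t\ge T. \tag{4.6}$$

The theorem is proved in Appendix C. Any known upper bound on $\kappa$ can be used in place of $\kappa$.

The second term in (4.6) is sampling error. The first is a bias, and it disappears if computing time is unlimited. Indeed, the proof produces for each bin a matrix within $\varepsilon$ of $P(t)$ throughout that bin, in $\|\cdot\|_\infty$. Search exhaustively for a rational generator whose transition matrix is within $2\varepsilon$ of this estimate at one point of every bin. By Lemma 1, its error is at most $4\varepsilon$ on $[1,2]$, and hence at most $4\varepsilon t$ for all $t\ge1$.

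## 5. Computational limits for general processes.

The exhaustive search just described has no efficient substitute, under a standard complexity assumption.

**Theorem 5.** *Let the sampling intervals be all equal to 1, or i.i.d. uniform on $[1,2]$. Unless NP = RP, there is no randomized algorithm with the following property. Given an integer $T$ and access to a stationary time series from any irreducible $Q$ with $\kappa,\ t_{\rm mix},\ \|Q\|_\infty\le T^{11}$, it runs in time polynomial in $T$ and returns, with probability at least $2/3$, a generator $\hat Q$ on $S$ such that*
$$\|e^{T\hat Q}-e^{TQ}\|\le T^{-130}. \tag{5.1}$$
*This remains true if every eigenvalue of $Q$ other than $0$ and $-T^{-10}$ has real part at most $-cT$, and if the algorithm is given $\mu$ and all $P(t)$, $t\ge1$, to within $Ce^{-cT}$ in $\|\cdot\|_\infty$.*

The proof is in Appendix D. For uniform intervals and the same class of processes, Theorem 4 with $\eta=T^{-2}$ gives error $O(\log T/T)$ in polynomial time. If NP $\ne$ RP, the best polynomial-time error at time $T$ therefore lies between two inverse powers of $T$. Exhaustive search attains any prescribed inverse power from polynomially many observations.

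The processes constructed in the proof have $\kappa=O(T^8)$, so error $T^{-140}$ at time 1 would imply (5.1). Hence, unless NP = RP, Theorem 1 has no analogue for general generators with any bound of the form $\kappa^C\varepsilon^c$.

The proof has two ingredients. The first is that slow spectral data can force the fast rates to satisfy a prescribed system of linear inequalities, as Example 1 suggests. The second is a variant of the lifted walk of Diaconis, Holmes and Neal [9] that depends affinely on $\alpha\in[0,1]$. It mixes quickly at $\alpha=0$ and $\alpha=1$, but only diffusively for $\alpha\in[1/4,3/4]$. Requiring the unresolved modes to be fast then acts as an integrality constraint. Related hardness results for finding stable matrices are known in control theory [3].

## 6. Conclusion.

We have studied whether a generator can be fitted efficiently to data that resolve only part of its spectrum. With detailed balance, convex optimization does this at nearly the parametric rate, uniformly in the jump rates. Without detailed balance, random sampling under (4.1) allows the long-time dynamics to be fitted with a bias independent of the dimension. Some such bias is unavoidable in polynomial time unless NP = RP.

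Two quantitative questions remain. We do not know whether the factor $\kappa^4$ in Theorem 1 can be removed, and the exponents in Theorems 4 and 5 are far apart. The algorithms have not been tested numerically.

## Appendix A. Proof of Theorem 1.

*Proof of Lemma 2.* Put $P^\circ=e^{-L^\circ}$ and $G=M+2hI=e^{-H}$, so that $G\succeq hI$. An eigenvalue $y\in[0,1/h)$ of $L^\circ$ corresponds to the eigenvalue $(1-hy)^{1/h}$ of $P$. From
$$1\ge e^y(1-hy)^{1/h}\ge(1-h^2y^2)^{1/h}\ge1-hy^2$$
we get $0\preceq P^\circ-P\preceq hI$ and $\|L^\circ(P^\circ-P)\|\le2h$. Thus $D=G-P^\circ$ satisfies $0\preceq D\preceq3hI$. Operator monotonicity of the logarithm gives $L^\circ\succeq H$. Next,
$$(L^\circ-H)M-L^\circ(M-P)=L^\circ(P-P^\circ)+2hH+(G\log G-P^\circ\log P^\circ).$$
The first two terms are $O(h\ell)$. The last equals
$$\int_0^\infty\Big[\frac D{1+x}-x\,(G+xI)^{-1}D\,(P^\circ+xI)^{-1}\Big]dx .$$
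For $x\le1$, the integrand has norm at most $\|D\|(1+(h+x)^{-1})$. For $x\ge1$, both terms are $D/x+O(\|D\|/x^2)$. The integral is therefore $O(h\ell)$. □

*Proof of Lemma 3.* We use the method of Davis and Kahan [8] at each spectral level. Put $R=(I+L)^{-1}$, $R_H=(I+H)^{-1}$ and
$$\Delta=R_H-R=R(L-H)R_H .$$
Then $0\preceq R\preceq R_H$ and $\|R(L-H)e^{-H}\|\le\delta':=\delta+2h(1+\ell)$.

For integers $k\ge0$, let $\Pi_k$ and $\Sigma_k$ be the spectral projections of $H$ and $L$ for $[k,k+1)$, with the negative spectrum of $H$ included in $\Pi_0$. Write $\Pi_{<a}=\sum_{k<a}\Pi_k$, and similarly for the other partial sums. For an integer $a\ge1$,
$$\|\Delta\Pi_{<a}\|\le\delta'\|e^HR_H\Pi_{<a}\|\le\frac{\delta'e^a}{1+a}. \tag{A.1}$$

Let $X=\Sigma_{\ge a+1}\Pi_{<a}$. Then $XR_H-RX=\Sigma_{\ge a+1}\Delta\Pi_{<a}$. Also $\|XR_H\|\ge\|X\|/(1+a)$ and $\|RX\|\le\|X\|/(2+a)$. By (A.1),
$$\|\Sigma_{\ge a+1}\Pi_{<a}\|\le(2+a)e^a\delta'. \tag{A.2}$$
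Next let $X=\Pi_{\ge a+1}\Sigma_{<a}$. Then
$$XR=(\Pi_{\ge a+1}R\,\Pi_{\ge a+1})X-\Pi_{\ge a+1}\Delta\Pi_{<a+1}\Sigma_{<a}.$$
The matrix in parentheses has norm at most $1/(2+a)$, because $0\preceq R\preceq R_H$. Since $\|XR\|\ge\|X\|/(1+a)$, we obtain
$$\|\Pi_{\ge a+1}\Sigma_{<a}\|\le(1+a)e^{a+1}\delta'. \tag{A.3}$$

Split $Z=e^{-L}-e^{-H}$ as
$$Z=\sum_k\Sigma_{\ge k+2}Z\Pi_k+\sum_j\Sigma_jZ\Pi_{\ge j+2}+\sum_{|j-k|\le1}\Sigma_jZ\Pi_k .$$
As $\Pi_k=0$ for $k>\ell$, there are $O(\ell)$ nonzero terms. A term in the first sum has norm at most $Ce^{-k}\|\Sigma_{\ge k+2}\Pi_k\|$, which is $O(\ell\delta')$ by (A.2). The terms in the second sum are bounded in the same way by (A.3). For the third sum, Duhamel's formula gives
$$Z=-\int_0^1e^{-xL}(I+L)\,\big[R(L-H)e^{-H}\big]\,e^{xH}\,dx ,$$
so each term has norm at most $e^2(j+2)\delta'$. Hence $\|Z\|\le C\ell^2\delta'$. Finally, $\|e^{-H}-P\|\le3h$. □

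*Proof of Lemma 4.* Fix $k$ and let $\phi=(I+L(u))^{-1}e_k/\mu_k$, where $e_k$ is the $k$th unit vector. Then $\phi\ge0$ and
$$\mu_i\phi_i+\sum_ju_{ij}(\phi_i-\phi_j)=\delta_{ik}.$$
Summing over $i\in A$ gives $\sum_{i\in A,j\notin A}u_{ij}(\phi_i-\phi_j)\le1$ for every set $A$.

Fix a state $v$ and take $A=\{i:\phi_i\ge\phi_v\}$, then $A=\{i:\phi_i>\phi_v\}$. In both cases all terms are nonnegative, so
$$\sum_ju_{vj}(\phi_v-\phi_j)_+\le1,\qquad\sum_ju_{vj}(\phi_j-\phi_v)_+\le1 .$$
Since $0\le w\le u$, it follows that $|(L(w)\phi)_v|\le\kappa$. By linearity, each entry of $L(w)(I+L(u))^{-1}f$ is at most $\kappa\sum_k\mu_k|f_k|\le\kappa\|f\|$ in absolute value. Taking adjoints completes the proof. □

*Extension to $t>1$.* For $0\preceq X,Y\preceq I$ and $t\ge1$,
$$\|X^t-Y^t\|\le(t+4)\|X-Y\|. \tag{A.4}$$
To see this, write for $0<\theta<1$
$$X^{1+\theta}=\frac{\sin\pi\theta}\pi\int_0^\infty X^2(X+xI)^{-1}x^{\theta-1}dx .$$
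The map $X\mapsto X^2(X+xI)^{-1}=X-xI+x^2(X+xI)^{-1}$ has Lipschitz constant at most 2, and at most $3/x$ for $x\ge1$. So $X\mapsto X^{1+\theta}$ has Lipschitz constant at most 5. Each further factor $X$ adds at most 1. Applying (A.4) to $e^{\hat Q}$ and $e^Q$ gives (3.1).

*Finite precision.* Each feasibility question in section 3.2 is answered by minimizing the largest constraint violation over a box, with the norm constraint in (3.4) squared. This is a convex function, and the ellipsoid method [12] minimizes it to accuracy $\varepsilon^2$ in polynomial time.

If the value found exceeds $\varepsilon^2$, the exact problem is infeasible. Otherwise we accept the point found. Accepted points and their averages satisfy $L+\varepsilon I\succeq H$, and they satisfy the residual bounds up to a constant factor. Applying Lemma 3 to $L+\varepsilon I$ changes only the constants. □

## Appendix B. Proof of Theorem 2.

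Write $p_{ij}=p_{ij}(1)$. The indicators of the transition $i\to j$ at two steps a distance $n\ge1$ apart have covariance $\mu_ip_{ij}^2(p_{ji}(n-1)-\mu_i)$. By reversibility,
$$|p_{ji}(n-1)-\mu_i|\le\sqrt{\mu_i/\mu_j}\,(1-g)^{n-1},\qquad p_{ij}\sqrt{\mu_i/\mu_j}=\sqrt{p_{ij}p_{ji}}\le1 .$$
Therefore $\operatorname{Var}f_{ij}\le3\mu_ip_{ij}/(gN)$. Similarly, $\operatorname{Var}\hat\mu_i\le2\mu_i/(gN)$.

Let $E$ have entries $f_{ij}/\mu_i-p_{ij}$. The Hilbert–Schmidt bound $\|E\|^2\le\sum_{i,j}(f_{ij}-\mu_ip_{ij})^2/(\mu_i\mu_j)$ gives
$$\mathbb E\Big[\|E\|^2+\max_i(\hat\mu_i/\mu_i-1)^2\Big]\le\frac{5\kappa^2}{gN}.$$
With probability at least $1-\beta$, the bracket is at most $5\varepsilon_N^2$. On this event the norms defined by $\mu$ and $\hat\mu$ agree within a factor 2. Also $W=\operatorname{diag}(\mu_i/\hat\mu_i)=I+O(\varepsilon_N)$, and $M=W(P+E)=P+O(\varepsilon_N)$.

The generator $Q'=WQ$ is reversible with respect to $\hat\mu$. For $t>0$,
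$$(zI-tQ')^{-1}-(zI-tQ)^{-1}=(zI-tQ')^{-1}(W-I)\,tQ\,(zI-tQ)^{-1}.$$
Take the contour formed by the arc $|z|=1$, $|\arg z|\le3\pi/4$, and the two rays $|\arg z|=3\pi/4$, $|z|\ge1$. Each generator is self-adjoint and nonpositive in its own inner product, so the right side is $O(\varepsilon_N)$ on this contour. Integrating against $e^z/(2\pi i)$ gives $\|e^{tQ'}-e^{tQ}\|=O(\varepsilon_N)$ for all $t$.

Thus Theorem 1 applies to $\hat\mu$, $M$ and $Q'$, with one of the tested values $\varepsilon=O(\varepsilon_N)$. The selected output fits $M$ at least as well as the output of that run. This bounds $e^{\hat Q}-e^{Q'}$, and (A.4) extends the bound to all $t\ge1$. □

## Appendix C. Proofs of Theorems 3 and 4.

*Proof of Theorem 3.* Let $J_1=PP^*$ and $J_2=P^*P$, so that $0\preceq J_k\preceq I$. Define seminorms by $a_k(f)^2=\langle f,(I-J_k)f\rangle$ and $a^2=a_1^2+a_2^2$. From
$$I-J=(I-J_1)+(I-J_2)-(I-J_1)(I-J_2)$$
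and $\|(I-J_k)f\|\le a_k(f)$, we get
$$|\langle g,(I-J)f\rangle|\le2a(g)a(f). \tag{C.1}$$

Let $\|f\|=1$ and $v_s=e^{sQ_\gamma}f$. We claim that
$$\int_0^\infty a(v_s)^2ds\le9. \tag{C.2}$$
Put $\mathcal E(v)=-\langle v,Qv\rangle$, a nonnegative quadratic form, and $r_s=\gamma(J-I)v_s$. Since $J$ is a contraction and $\gamma\le1$, we have $\|r_s\|^2\le2\gamma\langle v_s,(I-J)v_s\rangle$. Differentiating $\|v_s\|^2$ therefore gives
$$\int_0^\infty\big(2\mathcal E(v_s)+\|r_s\|^2\big)ds\le1. \tag{C.3}$$

Fix $s$ and let $z_x=v_{s+x}-P(x)v_s$. Then $z_x'=Qz_x+r_{s+x}$ and $z_0=0$, so $\|z_x\|\le\int_s^{s+x}\|r_y\|dy$. Consequently,
$$\|z_1\|^2+2\int_0^1\mathcal E(z_x)dx=2\int_0^1\langle z_x,r_{s+x}\rangle dx\le\int_s^{s+1}\|r_y\|^2dy. \tag{C.4}$$
Using $\mathcal E(v-z)\le2\mathcal E(v)+2\mathcal E(z)$, we find
$$a_2(v_s)^2=2\int_0^1\mathcal E(P(x)v_s)dx\le2\int_s^{s+1}\big(2\mathcal E(v_y)+\|r_y\|^2\big)dy .$$
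By (C.3), $\int_0^\infty a_2(v_s)^2ds\le2$.

Next, $a_1(Pv)^2=\langle v,(J_2-J_2^2)v\rangle\le a_2(v)^2$, so $a_1(v_{s+1})\le a_2(v_s)+\|z_1\|$. With (C.3) and (C.4), this gives $\int_1^\infty a_1(v_s)^2ds\le6$. The interval $[0,1]$ contributes at most 1, which proves (C.2).

Replacing $Q$ by $Q^*$ interchanges $a_1$ and $a_2$. Hence (C.2), with $\gamma=0$, also holds for $P(s)^*g$ when $\|g\|=1$. By (C.1) and the Cauchy–Schwarz inequality,
$$|\langle g,(e^{tQ_\gamma}-e^{tQ})f\rangle|=\gamma\Big|\int_0^t\langle P(t-s)^*g,(I-J)v_s\rangle ds\Big|\le18\gamma .\qquad\square$$

*Proof of Theorem 4.* We first obtain (4.3). Divide $[1,2]$ into $\lceil4d/\varepsilon\rceil$ equal bins. By Lemma 1, the transition matrix of any generator on $S$ varies by at most $\varepsilon/2$ on a bin.

Whatever the past, after $t_{\rm mix}\lceil\log_2(2\kappa)\rceil$ further observations the process is in a given state with probability at least $1/(2\kappa)$. The next interval falls in a given bin with probability at least $c_0\varepsilon/(5d)$. So with polynomially many observations, every pair of a state and a bin occurs, with high probability, at least $n=\lceil Cd^2\varepsilon^{-2}\log(d/\varepsilon)\rceil$ times.

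By the strong Markov property, the states following the first $n$ occurrences are i.i.d. Their law is an average over the bin of the relevant row of $P(t)$. Hoeffding's inequality and a union bound give, for every bin, an estimate within $\varepsilon$ of $P(t)$ throughout that bin. For $\hat\mu$, use $n$ observations spaced $Ct_{\rm mix}\log n$ apart, whose joint law is close to that of independent draws from $\mu$. For suitable constants, all these estimates hold with probability at least $0.99$.

Now let $G=(V-I)/h$. By (4.3) and (4.4), both $VP$ and $PV$ are within $4\varepsilon$ of $P(1+h)$. Taylor's formula and Lemma 1 give
$$\|(G-Q)P\|_\infty,\ \|P(G-Q)\|_\infty\le4\varepsilon/h+8d^2h\le\rho:=9d^2\sqrt\varepsilon .$$
Since $P$ commutes with $Q$, Duhamel's formula yields
$$\|(e^{sG}-e^{sQ})P\|_\infty,\ \|P(e^{sG}-e^{sQ})\|_\infty\le s\rho. \tag{C.5}$$
Also $\|M^\dagger-P^*\|_\infty\le4\kappa\varepsilon$. Replacing $MM^\dagger M^\dagger M$ by $J$ in (4.5) therefore changes $e^{t\hat Q}$ by at most $9\kappa\varepsilon t$ in $\|\cdot\|_\infty$.

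The matrix $e^{t(G+\gamma(J-I))}$ is the expectation of
$$e^{s_0G}Je^{s_1G}J\cdots Je^{s_kG},$$
where the $k$ points of a Poisson process of rate $\gamma$ cut $[0,t]$ into pieces of lengths $s_0,\dots,s_k$. The same formula with $Q$ in place of $G$ gives $e^{tQ_\gamma}$. If $k\ge1$, every exponential is adjacent to a factor $P$. By (C.5), we can then replace $G$ by $Q$ one factor at a time, at total cost at most $t\rho$. Hence
$$\big\|e^{t\hat Q}-e^{tQ_\gamma}-e^{-\gamma t}(e^{tG}-e^{tQ})\big\|_\infty\le t(\rho+9\kappa\varepsilon).$$

Since $\mu^TP=\mu^T$, (C.5) also gives $(\mu^Te^{tG})_j\le(1+\kappa t\rho)\mu_j$. By Jensen's inequality, $\|e^{tG}\|^2\le1+\kappa t\rho$. Combining these bounds with Theorem 3,
$$\|e^{t\hat Q}-e^{tQ}\|\le18\gamma+2e^{-\gamma t}+C\kappa^3t\sqrt\varepsilon .$$
The stated choices of $\gamma$ and $\varepsilon$ give (4.6). □

## Appendix D. Proof of Theorem 5.

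We reduce from 3-SAT, with $n$ variables and three distinct variables in each clause. Let $T$ be an integer exceeding $n$, the number of clauses and a large absolute constant. Set
$$m=T^3,\qquad K=T^4,\qquad s=T^{10},\qquad\delta=T^{-23},\qquad h=T^{-56}.$$
In this appendix, $O(\cdot)$ for matrices refers to $\|\cdot\|_\infty$, and transposes are written $\top$.

**D.1. A process for each variable.** For $\alpha\in[0,1]$, define a generator $F_0(\alpha)$ with a reservoir state $o$ and four states $(j,+),(j,-),(j,0),(j,1)$ at each site $j=1,\dots,m$. The rates are as follows.

| from | to, at rate $1-\alpha$ | to, at rate $\alpha$ |
|---|---|---|
| $(j,+)$ | $(j,0)$ | $(j,1)$ |
| $(j,-)$ | $(j,1)$ | $(j,0)$ |
| $(j,0)$ | $(j+1,+)$ | $(j-1,-)$ |
| $(j,1)$ | $(j-1,-)$ | $(j+1,+)$ |

Here $(m+1,+)$ and $(0,-)$ both mean $o$. From $o$, the process jumps to each of $(1,+)$ and $(m,-)$ at rate $1/m$.

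For every $\alpha$, the measure with weight $m$ at $o$ and weight 1 elsewhere is stationary. Let $\nu$ be its normalization and $\Pi_0=\mathbf 1\nu^\top$. Note that $\nu_o=1/5$.

**Lemma 5.** *For all $t\ge0$,*
$$\|e^{tF_0(\alpha)}-\Pi_0\|_\infty\le Ce^{-ct/m}\qquad\text{if }\alpha\in\{0,1\}, \tag{D.1}$$
$$\|e^{tF_0(\alpha)}-\Pi_0\|_\infty\ge\tfrac15-Ct/m^2\qquad\text{if }\alpha\in[\tfrac14,\tfrac34]. \tag{D.2}$$

*Proof.* In two jumps, $(j,\sigma)$ moves to $(j+\sigma',\sigma')$, where $\sigma'=-\sigma$ with probability $q=2\alpha(1-\alpha)$ and $\sigma'=\sigma$ otherwise.

If $q=0$, the process reaches $o$ within $2m$ jumps. From any state, it is therefore at $o$ at time $4m$ with probability at least $e^{-8}/2$. Doeblin's argument gives (D.1).

If $\alpha\in[\frac14,\frac34]$, then $q\in[\frac38,\frac12]$. For the same walk on $\mathbb Z$, the quantity $j+\sigma(1-2q)/(2q)$ is a martingale along double jumps, with increments at most 2. The number of jumps by time $t$ is Poisson with mean $t$ and independent of the path. By Doob's inequality, the process started at $(\lceil m/2\rceil,+)$ reaches $o$ by time $t$ with probability $O(t/m^2)$. This gives (D.2). □

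The *core* is the disjoint union of $n$ copies of this state space. It has $O(T^4)$ states. For $\alpha\in[0,1]^n$, put
$$F(\alpha)=K\bigoplus_vF_0(\alpha_v),\qquad\Gamma=\bigoplus_v(I-\Pi_0),\qquad E_t(\alpha)=\bigoplus_v\big(e^{tKF_0(\alpha_v)}-\Pi_0\big).$$

**D.2. Linear constraints.** Let $F=(f_{ij})$ be any matrix on the core. Call an off-diagonal position *variable* if the entry of $F(\alpha)$ there is $K\alpha_v$ or $K(1-\alpha_v)$. Its *reading* is $f_{ij}/K$ or $1-f_{ij}/K$, respectively. In each copy, the *reference* at site $j$ is the position $(j,+)\to(j,1)$. Consider the following conditions.

1. At every nonvariable off-diagonal position, $F$ agrees with the constant entry of $F(\alpha)$.
2. Every variable position whose source is at a site $j\ge3$ has the same reading as the reference at site 1 of its copy. Those with source at site 1 or 2 have the same reading as the reference at site 4.
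3. The reading $\alpha_v$ of the reference at site 1 of copy $v$ lies in $[0,1]$.
4. In each clause, the three literal values, $\alpha_v$ or $1-\alpha_v$, sum to at least 1.

Each condition consists of one or two inequalities on a signed sum $\sum_r\pm f_{i_rj_r}$ of at most three entries. Replace this sum by $u^\top Fy$, where $u=\sum_r\pm e_{i_r}$ and $y=\sum_re_{j_r}$.

The additional terms $f_{i_rj_{r'}}$, $r\ne r'$, are off-diagonal entries that condition 1 sets to zero. For condition 2, this is because the two source sites differ by at least two. For condition 4, it is because the copies are distinct. We obtain a system
$$u_k^\top Fy_k\ge c_k,\qquad k=1,\dots,p, \tag{D.3}$$
with $p=O(T^8)$ and $|c_k|\le3K$. It has two properties.

(a) If $\alpha\in\{0,1\}^n$ satisfies the formula, then $F(\alpha)$ satisfies (D.3).

(b) If $F\mathbf 1=0$ and $F$ satisfies (D.3) up to an additive error $\xi$, then $F=F(\alpha)+O(T^4\xi)$ for some $\alpha\in[0,1]^n$ whose clause sums are all at least $1-O(\xi)$.

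For (b), clip the readings $\alpha_v$ to $[0,1]$. Every other reading in copy $v$ is linked to $\alpha_v$ by at most two equations, so all off-diagonal errors are $O(\xi)$. The row sums then control the diagonal.

**D.3. Encoding the constraints in the slow modes.** For each $k$, add four states $a_k,a_k',b_k,b_k'$ of weight 1. Let $\mu$ be the normalized weight on all states. Then $d\le\kappa=O(T^8)$. Matrices on the core are extended by zero.

Put $\omega=1/(\kappa s)$, $x_k=e_{a_k}-e_{a_k'}$ and $z_k=e_{b_k}-e_{b_k'}$, and define
$$U=\delta\sum_kx_ku_k^\top,\qquad Y=\delta\sum_ky_kz_k^\top,\qquad A=-\sum_k(\omega+\delta^2c_k)x_kz_k^\top,$$
$$B=\frac{\mathbf 1\mu^\top-I}s+A,\qquad\Phi(F)=(I+U)F(I+Y),\qquad Q(F)=B+\Phi(F).$$
We have $U,Y=O(1)$ and $A,B=O(1/s)$. For every matrix $F$ on the core,
$$Q(F)_{a_kb_k}=Q(F)_{a_k'b_k'}=\delta^2(u_k^\top Fy_k-c_k). \tag{D.4}$$

The supports of these matrices show that, for $F,F'$ on the core,
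$$\Phi(F)\Phi(F')=\Phi(FF'),\qquad A\Phi(F)=\Phi(F)A=0,\qquad A^2=0,$$
and that the core block of $\Phi(F)$ is $F$. Also $Y\mathbf 1=A\mathbf 1=0$ and $\mu^\top U=\mu^\top A=0$. So if $F\mathbf 1=0$ and $\mu^\top F=0$, then $B\Phi(F)=\Phi(F)B=-\Phi(F)/s$.

In particular, $\Theta=I-\Phi(\Gamma)$ is a projection that commutes with $B$. Define
$$M(t)=e^{tB}\Theta=e^{-t/s}(\Theta+tA)+(1-e^{-t/s})\mathbf 1\mu^\top. \tag{D.5}$$
This family is computable from the formula, without knowledge of a satisfying assignment. Since $e^{tQ(F(\alpha))}=e^{tB}\big(I+\Phi(e^{tF(\alpha)}-I)\big)$, we have, for all $\alpha\in[0,1]^n$,
$$e^{tQ(F(\alpha))}=M(t)+e^{-t/s}\Phi(E_t(\alpha)). \tag{D.6}$$
All three matrices in (D.6) are $O(1)$, uniformly in $t\ge0$.

Suppose that $\alpha$ is a satisfying assignment, and let $Q=Q(F(\alpha))$. The entries (D.4) are nonnegative by (a). Every other off-diagonal entry is at least $\omega-O(\delta K)$, which is positive because $\omega\ge cT^{-18}$ and $\delta K=T^{-19}$. Moreover $Q\mathbf 1=0$ and $\mu^\top Q=0$. So $Q$ is an irreducible generator with stationary distribution $\mu$, and $Q=O(T^4)$.

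By (D.1) and (D.6),
$$\|e^{tQ}-M(t)\|_\infty\le Ce^{-cTt}. \tag{D.7}$$
Together with (D.5), this gives $t_{\rm mix}=O(T^{10})$. On the range of $\Theta$, the eigenvalues of $Q$ are $0$ and $-1/s$. On its kernel, they have real part at most $-cT$. Thus $Q$ belongs to the class in Theorem 5.

**D.4. Any fitting generator yields a satisfying assignment.**

**Lemma 6.** *If some generator $\hat Q$ on $S$ satisfies $\|e^{T\hat Q}-M(T)\|\le3T^{-130}$, then the formula is satisfiable.*

*Proof.* Let $D(t)=e^{t\hat Q}-M(t)$. Changing norms gives $D(T)=O(T^{-126})$. Since $M(kT)=M(T)^k$ is bounded, telescoping gives $D(t)=O(T^{-117})$ at the 112 times $s,s+T,\dots,s+111T$.

By Lemma 1, the 112th derivative of $D$ on $[s,\infty)$ is $O((d/s)^{112})=O(T^{-224})$. Polynomial interpolation at these 112 times therefore gives
$$D(t)=O(T^{-117}+T^{112}T^{-224})=O(h^2),\qquad s\le t\le s+T .$$

It follows that $e^{h\hat Q}M(s)=M(s+h)+O(h^2)$. Multiplying on the right by $e^{-sB}=O(1)$ gives $e^{h\hat Q}\Theta=(I+hB)\Theta+O(h^2)$. The same argument applies with the factors in the opposite order. So the generator $G=(e^{h\hat Q}-I)/h$ satisfies
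$$(G-B)\Theta=O(h),\qquad\Theta(G-B)=O(h).$$
As $I-\Theta=\Phi(\Gamma)$, we obtain
$$G=B+\Phi(\Gamma)(G-B)\Phi(\Gamma)+O(h)=Q(\hat F)+O(h),$$
where $\hat F=\Gamma(I+Y)(G-B)(I+U)\Gamma$ is supported on the core and has zero row sums.

The off-diagonal entries of $G$ are nonnegative. By (D.4), $\hat F$ satisfies (D.3) up to $\xi=O(h/\delta^2)=O(T^{-10})$. Take $\alpha$ from (b). Then $G=Q(F(\alpha))+O(T^{-6})$, and
$$e^{h\hat Q}=I+hG=e^{hQ(F(\alpha))}+O(hT^{-6}+h^2K^2).$$
Both matrices have bounded powers. Raising them to the integer power $T/h$ gives $e^{T\hat Q}=e^{TQ(F(\alpha))}+O(T^{-5})$.

The core block of (D.6) now shows that $E_T(\alpha)=O(T^{-5})$. Since $KT/m^2=1/T$, (D.2) excludes $\alpha_v\in[\frac14,\frac34]$ for every $v$. Each clause has a literal of value at least $\frac13-O(\xi)>\frac14$, and this value must therefore exceed $\frac34$. Rounding $\alpha$ gives a satisfying assignment. □

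**D.5. The reduction.** Suppose that the algorithm described in Theorem 5 exists. Given a formula, simulate a time series started from $\mu$. For an interval $\tau\ge1$, use the rows of $M(\tau)$, with negative entries set to zero and the rows renormalized. Answer requests for $P(t)$ with $M(t)$. If the formula is satisfiable, (D.7) shows that these answers have the required accuracy. It also shows that polynomially many simulated observations are within total variation distance $o(1)$ of observations from $Q$.

Run the algorithm for its allotted time and check that its output is a generator. Compute $\|e^{T\hat Q}-M(T)\|$ to within $T^{-130}/2$, which takes polynomial time by scaling and squaring. Accept if the computed value is at most $2T^{-130}$.

A satisfiable formula is accepted with probability at least $2/3-o(1)$. By Lemma 6, an unsatisfiable formula is never accepted. Hence NP = RP. □
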